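# Reopening Joint Pathways: Optimality of Token Masking for Gated Kernel Experts on Binary Cues

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic context pretraining (SCAP) trains an action expert on randomly masked tokens before full-input training. Its existing theory treats one hand-built task and shows that masks can keep an open pathway open. We ask which pathways a training route can *open*, for an arbitrary joint law of two-valued tokens and a bounded action.

Every such task determines a set of reachable tokens. Starting from zero input weights, population-gradient training of any differentiable network never reads a token outside this set, whatever the mask schedule. We prove that independent token masking attains this limit **on every task and from every checkpoint**, for a gated kernel expert with an optimally fitted readout and sufficiently small weight decay. The guarantee survives unlimited full-input training and extends to flow matching with finitely many actions. Masking whole modalities has no such guarantee: on explicit tasks it leaves the same expert permanently blind to language.

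Finally, we hide a fixed task with fair tokens and finitely many actions among $d$ tokens, the rest being independent noise. From closed gates, masked gradient descent reaches the limit with $O(\log d)$ demonstrations in nearly linear time. Improving on it by a constant has statistical-query cost $\Omega(d^2)$.

## 1. Introduction

A vision–language–action policy must combine what it sees with what it is told [2]. This is hard to learn when one visual cue predicts much of the action and is correlated with the other cues. Several recipes therefore restrict the inputs during pretraining. Vision–action (VA) pretraining hides the instruction, language–action (LA) pretraining hides the scene, and modality dropout hides either at random. Lin et al. [1] proposed SCAP, which hides random tokens, and observed that each recipe is a choice of mask distribution. In their experiments, token masks outperform all the modality-level choices.

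Their theory does not explain this ranking. It concerns one task and a four-parameter predictor, for which direct full-input training also reaches zero loss. In that model masks keep a gate from closing but cannot reopen it. This leaves the main question about their framework: *which schedule of mask distributions lets gradient training learn the most, and can it undo the damage of an earlier stage?*

We answer both parts for arbitrarily dependent binary cues. The obstacle is *explaining away*. A token needed for a joint computation may be discoverable only through its correlation with a shortcut. Once the shortcut is fitted, that correlation leaves the residual, and the token receives no gradient. Token masks sometimes hide the shortcut while showing the token, so the signal persists. We show that this exposes every dependence that any route could have exploited from zero input weights.

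Our contributions are:

- **A limit on all routes.** We identify the tokens outside which no differentiable network can learn from zero input weights by population gradients (Theorem 1).
- **A separation between granularities.** For a gated kernel expert, VA pretraining can irreversibly spoil a task that direct training solves. On a second task, VA, LA, full-input training and modality dropout at fixed rates fail from scratch, in any order and for any duration (Theorem 2).
- **Optimality and repair.** For that expert with small weight decay, token masking attains the limit on every task, from every checkpoint (Theorem 4). For fixed tasks with fair tokens and finitely many actions, hidden among noise tokens, it also matches every statistical-query learner of subquadratic cost (Theorem 6).

All guarantees concern risk on the training distribution. The positive results are for the gated expert of Section 3.2, not for transformers.

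## 2. Related Work

**Pretraining and shortcuts.** The mask-distribution viewpoint and the two-stage scheme come from [1]. An easy feature can suppress a harder one during training [3, 4], and a better pretrained checkpoint can adapt more slowly [5]. Correlated inputs can also help, by giving a parity a first-order signal [6, 7]. Our examples combine these effects, since fitting the shortcut removes the helpful signal.

**Learning sparse functions.** Abbe, Boix-Adserà and Misiakiewicz [8] showed that the merged-staircase property is necessary, and generically sufficient, for mean-field learning with linearly many samples on uniform inputs. Joshi, Misiakiewicz and Srebro [9] characterized query complexity for product distributions. Our two lower-bound arguments adapt theirs. Our expert is a kernel feature-selection model, and its gradient formula is that of Ruan, Liu and Jordan [10]. They proved recovery of main effects and hierarchical interactions at stationary points from logarithmically many samples. Theorem 4 needs no independence, genericity or assumed hierarchy, and Theorem 2 shows that it is false without masks.

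**Masking and relevance.** Our masks are input dropout [11], and modality-level masks are ModDrop [12]. Recent theory of masked reconstruction studies identifiability [13] and mask resampling [14], rather than optimality among supervised routes. Geiger and Heckerman [15] proved that, in a strictly positive binary distribution, two variables that are independent given every subset of the others lie in independent blocks. They conjectured that positivity is unnecessary. We need a conditional-mean version that allows zero probabilities, and prove it as a tool (Lemma 3). The proof uses the fact that factors of a multilinear polynomial have disjoint variables, as in [16].

## 3. Stochastic Context as a Training Route

A *task* is a joint law of tokens $X=(X_1,\dots,X_N)$ and a bounded target $Y\in\mathbb R^m$. Each token takes exactly two values and has mean zero. Tokens may be correlated or even identical. They are divided into visual tokens $V$ and language tokens $L$.

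The *risk* of a predictor $f$ is $\frac12\mathbb E\|Y-f(X)\|^2$, on complete inputs. The best risk available from a set $B$ of tokens is
$$R(B)=\tfrac12\mathbb E\|Y-\mathbb E[Y\mid X_B]\|^2 .$$

A mask $M\subseteq[N]$ lists the visible tokens. It is drawn from a law $Q$ independently of $(X,Y)$, and $X^M$ sets the other tokens to zero. A *route* is a piecewise constant schedule of mask laws. *Token masking* keeps each token independently with probability $q\in(0,1)$. A *modality-level* law is supported on $\{\varnothing,V,L,V\cup L\}$.

### 3.1 A Limit on Every Route

Call $B$ **sealed** if, for every $j\notin B$,
$$\mathbb E[X_j\mid X_B]=0\quad\text{and}\quad\mathbb E[YX_j\mid X_B]=0.\tag{1}$$
Both identities persist when we condition on fewer tokens. Hence intersections of sealed sets are sealed, and there is a smallest one, the **reachable set** $B_\star$.

One can find $B_\star$ by starting from $\varnothing$ and repeatedly adding a token that violates (1). For independent fair signs, this is the merged-staircase construction [8].

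**Theorem 1 (limit).** *Let $f(x)=F(\psi,W_1x_1,\dots,W_Nx_N)$, where $F$ is differentiable, $\psi$ is arbitrary, and the vectors $W_j$ start at zero. Train on population gradients of the masked squared loss along any route. Use any update rule that leaves $W_j$ at zero while all its gradients so far vanish, such as gradient descent, momentum or AdamW. Then $W_j=0$ at every step for all $j\notin B_\star$, and the risk is at least $R(B_\star)$.*

*Proof.* Suppose the weights outside $B_\star$ are zero. Given $M$, the output and the derivatives of $F$ are functions of $X_{B_\star}$. For $j\notin B_\star$, the gradient in $W_j$ is
$$-\mathbb E\big[\mathbf 1\{j\in M\}\,X_j\,(\partial_jF)^\top(Y-f)\big],$$
which vanishes by (1). The claim follows by induction. ∎

Zero input weights idealize a small initialization. Section 4 gives a lower bound that assumes nothing about initialization.

### 3.2 Gated Expert and Two-Stage Training

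The expert scales token $j$ by a gate $\sqrt{\beta_j}$, with $\beta\in[0,1]^N$. It passes the result $z=\sqrt\beta\odot x$ through an infinitely wide frozen layer with a trainable readout:
$$h(x)=\mathbb E_{\omega\sim\mathcal N(0,I)}\big[\theta(\omega)e^{\langle\omega,z\rangle-\|z\|^2/2}\big]=\sum_{\alpha\in\mathbb N^N}\theta_\alpha\frac{\beta^{\alpha/2}x^\alpha}{\sqrt{\alpha!}} .$$
These are the random features of the softmax kernel [17], and the $\theta_\alpha$ are the orthonormal Hermite coefficients of $\theta$. With weight decay $\lambda>0$ on the readout and the gates, the objective is
$$J_Q(\beta)=\min_\theta\Big\{\tfrac12\mathbb E\|Y-h(X^M)\|^2+\tfrac\lambda2\|\theta\|^2\Big\}+\tfrac\lambda2\sum_j\beta_j .$$
We write $J_{\rm full}$ when all tokens are visible.

The readout is kept at its optimum, so a *checkpoint* is a gate vector. The gates follow projected gradient flow. Put $r=Y-h(X^M)$ and $\hat r_\alpha=\mathbb E[r\,(X^M)^\alpha]$. Appendix A shows that
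$$\dot\beta_j=\frac{D_j-\lambda^2}{2\lambda},\qquad D_j=\sum_\alpha\frac{\beta^\alpha}{\alpha!}\|\hat r_{\alpha+e_j}\|^2,\tag{2}$$
with the velocity set to zero whenever it would leave $[0,1]$. A zero gate thus reopens when its *drive* $D_j$ exceeds $\lambda^2$.

Stage 1 uses token masking, and Stage 2 uses complete inputs. Call $\beta$ **settled** if $D_j\le2\lambda^2$ for every $j$ with $\beta_j\le\frac12$. Every stationary point is settled.

From $\beta=0$ this expert also obeys the limit of Theorem 1. Indeed, while the gates outside $B_\star$ are zero, (1) makes their drives zero.

### 3.3 Damage by Explaining Away

Call $B$ **$Q$-closed** if
$$\operatorname{Cov}(Y,X_j\mid X_{M\cap B})=0\quad\text{for all }M\in\operatorname{supp}Q\text{ and }j\in M\setminus B.\tag{3}$$
Since $X_j$ is two-valued, this says that revealing it does not change the conditional mean of $Y$.

Closed sets are obstacles for every architecture. Suppose a network as in Theorem 1 has zero weights outside a $Q$-closed set $B$ and outputs $\mathbb E[Y\mid X_{M\cap B}]$. By (3), all its loss gradients under $Q$ vanish.

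For an example, let $Z,H$ be independent fair signs. Let $C_i=Z\xi_i$, where the $\xi_i$ are further independent signs of mean $\frac12$. Take $V=\{Z,C_1,\dots,C_k\}$, $L=\{H\}$, and
$$Y=Z+H\prod_{i=1}^k\big(C_i-\tfrac12Z\big).\tag{4}$$
Here $Z$ is the shortcut and the product is the joint computation. Every token is reachable, so $R(B_\star)=0$. A predictor that ignores $H$ has risk at least $\frac12(\frac34)^k$.

Each $C_i$ predicts $Y$ on its own but adds nothing once $Z$ is known. No modality-level mask shows $C_i$ without $Z$, so $\{Z\}$ is closed for every modality-level law.

**Theorem 2 (modality-level routes fail).** *Train the gated expert on task (4). Let $p$ be the current probability that vision is visible.*

*(a) Let $k=1$ and $\lambda\le\frac1{20}$. From every checkpoint, VA pretraining reaches $(\beta_Z,\beta_C,\beta_H)=(1,0,0)$ in finite time. The flow then stays there, with risk at least $\frac38$, under every modality-level route with $p\ge20\lambda$ throughout. This includes unlimited full-input training. In contrast, the limiting risk of direct full-input training from $\beta=0$ tends to zero as $\lambda\to0$.*

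*(b) Let $k=5$ and $p_0>0$, and let $\lambda$ be small enough in terms of $p_0$. From $\beta=0$, every modality-level route with $p\in\{0\}\cup[p_0,1]$ throughout keeps $\beta_H=0$ forever. Its risk is always at least $\frac12(\frac34)^5$.*

In (a), direct training uses the transient correlation of $C$ with the residual, whereas VA pretraining exhausts it before language arrives. In (b), the transient is too weak even for direct training. Appendix B gives the proofs.

### 3.4 Repairing Joint Modeling with Token Masks

Under token masking, (3) must hold given *every subset* of $B$. This still looks weaker than being sealed. Condition (3) concerns only usefulness for predicting $Y$, while (1) also forbids any dependence between $X_j$ and the tokens already read. Such dependence can drive learning while a network is imperfectly fitted. The two conditions nevertheless have the same smallest solution.

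**Lemma 3.** *$B_\star$ is the smallest set that is closed under token masking.*

The reason is algebraic. Condition (3) says that a certain polynomial, quadratic in each token's variable, vanishes when each token is high, low or masked. Three points determine a quadratic, so the polynomial vanishes identically, and this factors the joint law (Appendix C).

**Theorem 4 (optimality and repair).** *Fix any task, any $q\in(0,1)$ and any $\delta>0$. There is $\lambda_0>0$ such that the following hold for the gated expert, for every $\lambda\le\lambda_0$ and every initial checkpoint.*

*(a) Stage 1 is settled at all sufficiently large times. It is unsettled for a total time of at most $2(\mathbb E\|Y\|^2+\lambda N)/\lambda^2$.*

*(b) If Stage 2 begins at any settled point, then at every time in Stage 2*
$$\text{risk}\le R(B_\star)+\delta .$$

Thus one fixed mask law, started anywhere, does as well up to $\delta$ as any route on any network in Theorem 1. It need not know which tokens are shortcuts or which modality they belong to. In particular, it solves both tasks in Theorem 2 and repairs the checkpoint in part (a).

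The proof shows that, as $\lambda\to0$, the open gates of a settled point form a closed set. By Lemma 3, that set contains $B_\star$. Part (b) applies however the settled point was found, for instance at any local minimizer of the joint objective in $(\theta,\beta)$.

The target $CH$ of [1], with independent cues, is not reachable, so no route opens it from zero weights. Masks do preserve it. If all gates start at fixed positive values, the Stage 2 risk is at most $R([N])+o(1)$ as $\lambda\to0$, for every Stage 1 duration (Appendix C).

### 3.5 Flow Matching and Choice of Masks

**Flow matching.** Let the action $A$ take finitely many values in $\mathbb R^m$. For Gaussian noise $\epsilon$ and uniform $t\in(0,1)$, put $A_t=(1-t)\epsilon+tA$. The target is $U=A-\epsilon$, and $S=(A_t,t)$ is always visible. Let each $\theta_\alpha$ be a square-integrable function of $S$, penalized by its $L^2$ norm.

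**Corollary 5.** *In this setting Theorems 1 and 4 hold with $U$ as the target. The set $B_\star$ is computed from the one-hot encoding of $A$, and $R(B)=\frac12\mathbb E\|U-\mathbb E[U\mid X_B,S]\|^2$.*

**Robot state.** The noisy action may stay visible, but the robot state is different. If $Z$ in (4) is a state variable that is never masked, as in [1], then $\{Z\}$ is closed for every remaining choice of mask law. Theorem 4 treats state as maskable tokens.

**Larger alphabets.** Lemma 3 fails for whole-token masks once a token has three values. Let $X_1=Y$ be uniform on $\{-1,0,1\}$, and let $X_2$ be a sign with $\mathbb E[X_2\mid X_1]=X_1^2-\frac23$. Then $\{1\}$ is closed but not sealed. Any finite alphabet is covered by masking the individual coordinates of a centered one-hot embedding, since those coordinates are two-valued.

## 4. Sample and Query Complexity

Fix a task with $N$ fair sign tokens and a one-hot target $Y$. Place its tokens at uniformly random distinct positions among $d$, and fill the other positions with independent fair signs.

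A statistical-query learner [18] asks for expectations of $[-1,1]$-valued functions of an example. It receives them up to a tolerance $\tau$. As in [9], the cost of $T$ queries is $T/\tau^2$.

**Theorem 6.** *Fix $q\in(0,1)$ and $\delta>0$. There are $\lambda$, a step size and a constant $K$, all independent of $d$, such that the following hold for large $d$.*

*(a) Take $n=\lceil K\log d\rceil$ demonstrations, each with one random mask for Stage 1. Run projected gradient descent on the empirical objectives of the gated expert, from any checkpoint whose filler gates are zero, such as $\beta=0$. With probability at least $1-1/d$, Stage 1 ends within $K$ steps, and the risk throughout Stage 2 is at most $R(B_\star)+\delta$. Each step takes $d\operatorname{polylog}d$ operations.*

*(b) For every statistical-query learner, there is a valid oracle under which the probability of reaching risk below $R(B_\star)-\delta$ is at most $K(1+T/\tau^2)/d^2$.*

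So $R(B_\star)$ is the best risk available at subquadratic query cost, for arbitrarily dependent task tokens, and masked training reaches it. Appendix E gives the proof.

## 5. Conclusion

For binary cues, token masking lets a gated kernel expert learn everything that any population-gradient route can learn from zero input weights. It does so from every checkpoint. Modality-level masks lack this property because they cannot separate a cue from a shortcut in the same modality.

The constants depend on the task and on $q$. If a shortcut is copied into $s$ tokens, all copies are hidden with probability only $(1-q)^s$, so we claim no uniform rate or optimal ratio. Extending the repair theorem to fully trained finite networks remains open.

## LLM Usage Statement

This manuscript, including its proofs, was produced by a language model. No experiments were run.

---

**Organization.** Appendix A analyzes the gated expert under an arbitrary mask law. Appendices B–E prove the results of Sections 3.3, 3.4, 3.5 and 4, in that order. The letter $K$ denotes constants that may change between lines. Outside Appendix E, they are independent of $\lambda$ and $\beta$.

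## Appendix A. Analysis of the Gated Expert

### A.1 Gradient Flow

The objective is strongly convex in $\theta$. Its optimality condition, and comparison with $\theta=0$, give
$$\lambda\theta_\alpha=\frac{\beta^{\alpha/2}}{\sqrt{\alpha!}}\,\hat r_\alpha,\qquad \mathbb E\|r\|^2+\lambda\|\theta\|^2\le\mathbb E\|Y\|^2.\tag{5}$$

Let $\Gamma$ be the integral operator of the kernel $\exp(\sum_j\beta_jx_jx_j')$ on the finite-dimensional space $L^2(X^M)$. Put $\bar Y=\mathbb E[Y\mid X^M]$. Then
$$J_Q=\text{const}+\tfrac\lambda2\langle\bar Y,(\Gamma+\lambda)^{-1}\bar Y\rangle+\tfrac\lambda2\sum_j\beta_j,$$
which is smooth near the cube.

We have $\lambda(\Gamma+\lambda)^{-1}\bar Y=\bar Y-h$, and differentiating in $\beta_j$ multiplies the kernel by $x_jx_j'$. Expanding the exponential gives $\partial_jJ_Q=(\lambda^2-D_j)/(2\lambda)$, which is (2).

We use standard facts about projected gradient flow of a smooth function on a cube. The flow is unique, satisfies $\dot J_Q=-\|\dot\beta\|^2$ almost everywhere, and has only stationary limit points. At a stationary point, $\beta_j<1$ implies $D_j\le\lambda^2$, and $\beta_j>0$ implies $D_j\ge\lambda^2$. By continuity, every trajectory under a fixed law is settled at all large times.

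### A.2 Limits of Settled Points

**Lemma 7.** *Fix a task and any mask law $Q$. Let $\lambda_n\to0$, let $\beta^{(n)}$ be settled for $(Q,\lambda_n)$, and suppose $\beta^{(n)}\to\beta^\infty$. Put $B=\{j:\beta_j^\infty>0\}$. Then:*

*(i) $B$ is $Q$-closed;*

*(ii) the fitted predictors converge in $L^2$ to $\mathbb E[Y\mid X^{M\cap B}]$;*

*(iii) $\limsup_nJ_{\rm full}(\beta^{(n)})\le R(B)$.*

*Proof.* By (5), the predictors are bounded in a finite-dimensional space. Pass to any convergent subsequence, with limit $h^\infty$ and residual $r^\infty$.

*Vanishing gates are not used.* For $j\notin B$ and large $n$, we have $D_j\le2\lambda^2$. Take any input $x$ whose coordinates are token values or zero. By (5) and Cauchy–Schwarz, setting $x_j$ to zero changes the prediction by
$$\Big\|\frac1\lambda\sum_\alpha\frac{\beta^{\alpha+e_j}\hat r_{\alpha+e_j}x^{\alpha+e_j}}{(\alpha+e_j)!}\Big\|\le\frac{\beta_j|x_j|}{\lambda}\sqrt{D_j}\;e^{\frac12\sum_i\beta_ix_i^2}\le K\beta_j.\tag{6}$$
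This tends to zero, so $h^\infty$ is a function of $X^{M\cap B}$.

*The residual is orthogonal to the available features.* For $\alpha$ supported on $B$ and $j\notin B$,
$$\frac{\beta^\alpha}{\alpha!}\|\hat r_\alpha\|^2=\lambda^2\|\theta_\alpha\|^2\le\lambda\,\mathbb E\|Y\|^2,\qquad\frac{\beta^\alpha}{\alpha!}\|\hat r_{\alpha+e_j}\|^2\le2\lambda^2.\tag{7}$$
Here $\beta^\alpha$ has a positive limit. Polynomials span all functions on a finite set, so for every $\varphi$,
$$\mathbb E[r^\infty\varphi(X^{M\cap B})]=0,\qquad\mathbb E[r^\infty\varphi(X^{M\cap B})X_j\mathbf 1\{j\in M\}]=0.$$

The first identity gives $h^\infty=\mathbb E[Y\mid X^{M\cap B}]$, which proves (ii).

Token values are nonzero, so $X^{M\cap B}$ reveals $M\cap B$. In the second identity, let $\varphi$ indicate one visible set $B'\subseteq B$ and one value of $X_{B'}$. Independence of the mask gives
$$\Pr(M\cap B=B',\,j\in M)\cdot\operatorname{Cov}(Y,X_j\mid X_{B'})=0,$$
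which proves (i).

Finally, $\mathbb E[Y\mid X_B]$ is a polynomial in $X_B$. The gates on $B$ stay bounded away from zero, so it can be represented with $\|\theta\|$ bounded in $n$. This proves (iii). ∎

## Appendix B. Damage by Explaining Away

### B.1 Walsh Coordinates

For signs, $e^{\beta xx'}=\cosh\beta+xx'\sinh\beta$. Put
$$\chi_I=\prod_{i\in I}X_i,\qquad w_I=\prod_{i\in I}\sinh\beta_i\prod_{i\notin I}\cosh\beta_i .$$
On complete inputs, write $h=\sum_Ih_I\chi_I$ and $\hat r_I=\mathbb E[r\chi_I]$. Equations (2) and (5) become
$$\lambda h_I=w_I\hat r_I,\qquad D_i=\sum_Iw_{I\triangle\{i\}}\hat r_I^2.\tag{8}$$
Task (4) is odd under flipping all visual tokens when $k$ is odd, so $h$ is odd under this flip.

Now consider a modality-level law with $\beta_H=0$, or VA with any $\beta_H$. The expert sees only vision, and its effective target is $Z$. Since $h(0)=0$, episodes with hidden vision contribute nothing. Thus (8) holds over the visual tokens, with
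$$\hat r_I=p\,\mathbb E[(Z-h)\chi_I].$$

Given $Z$, the factors $C_i-Z/2$ are independent and centered. So only multi-indices that are odd in every $C_i$ contribute to $D_H$, and
$$D_H\le K\prod_i\beta_{C_i}.\tag{9}$$

### B.2 Closure under VA Pretraining

Let $k=1$. Abbreviate $s_i=\sinh\beta_i$ and $c_i=\cosh\beta_i$.

Under VA, $D_H=0$ and $h=aZ+bC$. Then
$$\hat r_Z=1-a-\tfrac b2,\qquad\hat r_C=\tfrac12\hat r_Z-\tfrac34b,\qquad\lambda a=s_Zc_C\hat r_Z,\qquad\lambda b=c_Zs_C\hat r_C .$$
The second and fourth equations make $\hat r_C$ a multiple of $\hat r_Z$, with factor in $(0,\frac12]$. The first then gives $\hat r_Z>0$ and $0\le a\le1$. By (8),
$$D_Z=c_Zc_C\hat r_Z^2+s_Zs_C\hat r_C^2,\qquad D_C=s_Zs_C\hat r_Z^2+c_Zc_C\hat r_C^2 .$$
Hence $D_Z>D_C$.

Suppose a stationary point has $\beta_C>0$. Then $D_Z>D_C\ge\lambda^2$, so $\beta_Z=1$. But now $\hat r_Z\le\lambda/(c_C\sinh1)$. Using $s_C/c_C^2\le\frac12$ gives
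$$D_C\le\lambda^2\Big(\frac1{2\sinh1}+\frac{\cosh1}{4\sinh^21}\Big)<0.71\lambda^2,$$
a contradiction. So every stationary point has $\beta_C=\beta_H=0$.

On this edge, for any modality-level law with $p>0$,
$$D_Z=\frac{c_Z\lambda^2}{(s_Z+\lambda/p)^2},\qquad D_C=\tfrac14D_Z,\qquad D_H=0 .$$
For $\beta_Z\in[0,1]$ we have $\sqrt{c_Z}-s_Z\ge\sqrt{\cosh1}-\sinh1>\frac1{20}$. Thus $D_Z>\lambda^2$ whenever $p\ge20\lambda$. At $\beta_Z=1$ we also have $D_C<0.28\lambda^2$.

Therefore $(1,0,0)$ is the only stationary point under VA, and the flow converges to it. All three drives push strictly toward this vertex nearby, so it is reached in finite time. The same inequalities hold it there under every modality-level law with $p\ge20\lambda$.

### B.3 Success of Direct Training

Let $k=1$, use complete inputs, and start at $\beta=0$. Put $\sigma=\beta_C+\beta_H$. We first show that $\sigma$ eventually stays above a fixed multiple of $\lambda$, for small $\lambda$.

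While $\max_i\beta_i\le\varepsilon\lambda$, (8) and $h_\varnothing=0$ give $\|h\|_{L^2}\le K\varepsilon$. Since $\mathbb E[YC]=\frac12$, a small fixed $\varepsilon$ ensures $\hat r_C\ge\frac14$. Thus $\dot\beta_C\ge1/(64\lambda)$, while every gate has speed at most $K/\lambda$. When the largest gate first reaches $\varepsilon\lambda$, we therefore have $\sigma\ge\varepsilon'\lambda$ for a fixed $\varepsilon'\in(0,1)$.

Whenever $\sigma\le\lambda$, (8) gives $|h_{CH}|\le K\lambda$. Also,
$$\hat r_{ZH}=-h_{ZH}-\tfrac12h_{CH},\qquad\hat r_{CH}=\tfrac34-\tfrac12h_{ZH}-h_{CH}.$$
Since $h_{ZH}\hat r_{ZH}\ge0$, the first equation gives $|h_{ZH}|\le\frac12|h_{CH}|$. Hence $\hat r_{CH}\ge\frac12$. At every checkpoint, (8) gives
$$D_C+D_H\ge\sigma\,\hat r_{CH}^2.\tag{10}$$
So $\dot\sigma\ge\sigma/(8\lambda)-\lambda>0$ when $8\lambda^2<\sigma\le\lambda$. It follows that $\sigma\ge\varepsilon'\lambda$ from then on.

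Suppose the limit superior of the risk exceeds some $\delta>0$ along a sequence $\lambda_n\to0$. Then $J_{\rm full}>\delta$ along each of these trajectories. Choose a late settled point on each, pass to a convergent subsequence, and apply Lemma 7.

Under complete inputs, the only closed sets are $\{Z\}$ and the set of all tokens. Indeed, $Z$ helps whenever it is absent, and given $Z$ each of $C,H$ helps when the other is present. By (iii), the limit set is $\{Z\}$. By (ii), $\hat r_{CH}\to\frac34$.

Settledness and (10) now force $\sigma=O(\lambda_n^2)$. This contradicts $\sigma\ge\varepsilon'\lambda_n$, and completes the proof of Theorem 2(a). ∎

### B.4 Failure from Scratch

Let $k=5$. We solve the flow with $\beta_H$ held at zero and show that $D_H<\lambda^2$ along it. By uniqueness, it is then the true flow. Constants may depend on $p_0$.

Suppose $p\ge p_0$, and let $\rho=\|Z-h\|_{L^2}$ on visible inputs. Comparison with $\theta=0$ gives $\rho\le1$. The visual tokens have full support. So every Walsh coefficient of $Z-h$, and every $\hat r_I$, has magnitude at most $K\rho$. Since $h_I\hat r_I\ge0$,
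$$p\rho^2=(1-h_Z)\hat r_Z-\sum_{I\ne\{Z\}}h_I\hat r_I\le K\rho|\hat r_Z| .$$
Hence $\rho^2\le K\hat r_Z^2\le KD_Z$.

For a cue $i\in\{C_1,\dots,C_5\}$ with $\beta_i>0$, split the sum in (8) according to whether $i\in I$:
$$D_i=\lambda\coth\beta_i\sum_{I\ni i}h_I\hat r_I+\tanh\beta_i\sum_{I\not\ni i}w_I\hat r_I^2\le K\Big(\frac\lambda{\beta_i}+\beta_i\Big)D_Z .$$
If $\beta_Z=1$, then (8) gives $|\hat r_Z|\le K\lambda$, so $D_Z\le K\rho^2\le K\lambda^2$.

We obtain a constant $K_0\ge1$ such that
$$\beta_i\ge\sqrt\lambda\ \Rightarrow\ D_i\le K_0\beta_iD_Z,\qquad\beta_Z=1\ \Rightarrow\ D_Z\le K_0\lambda^2 .$$
Both implications also hold when $p=0$, since these drives then vanish.

Suppose $\sqrt\lambda\le\beta_i\le K_0^{-2}$. We claim that $\dot\beta_i\le K_0\beta_i\dot\beta_Z$.

- If $\beta_Z$ is not blocked at its upper boundary, then
$$\dot\beta_i\le K_0\beta_i\frac{D_Z-\lambda^2}{2\lambda}\le K_0\beta_i\dot\beta_Z .$$
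- If it is blocked, then $\dot\beta_Z=0$ and $D_i\le K_0^2\beta_i\lambda^2\le\lambda^2$, so $\dot\beta_i\le0$.

Thus $\log\beta_i-K_0\beta_Z$ does not increase in this range. For small $\lambda$, every excursion above $\sqrt\lambda$ therefore stays below $e^{K_0}\sqrt\lambda<K_0^{-2}$. By (9), $D_H\le K\lambda^{5/2}<\lambda^2$. This proves Theorem 2(b). ∎

## Appendix C. Repairing Joint Modeling with Token Masks

### C.1 Proof of Lemma 3

Here *closed* means that $\operatorname{Cov}(Y,X_j\mid X_{B'})=0$ for all $B'\subseteq B$ and $j\notin B$. Intersections of closed sets are closed, and sealed sets are closed by (1). It suffices to prove that the smallest closed set $B$ is sealed.

Fix $j\notin B$, and let $\sigma_i=\operatorname{sign}X_i$. For $s\in\{+,-\}$ and $t\in\mathbb R^B$, define
$$P_s(t)=\mathbb E\Big[\mathbf 1\{\sigma_j=s\}\prod_{i\in B}(1+t_i\sigma_i)\Big],\qquad T_s(t)=\mathbb E\Big[Y\mathbf 1\{\sigma_j=s\}\prod_{i\in B}(1+t_i\sigma_i)\Big].$$
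These polynomials have degree at most one in each variable, and $P_s(0)>0$.

If $t\in\{-1,0,1\}^B$ has support $B'$, the product equals $2^{|B'|}\mathbf 1\{\sigma_{B'}=t_{B'}\}$. Closedness therefore gives
$$T_+P_-=T_-P_+\tag{11}$$
on this grid. If the conditioning event has probability zero, both sides vanish. Both sides have degree at most two in each variable, so (11) is a polynomial identity.

Write $P_s=G\Phi_s$, where $G$ is a greatest common divisor and $\Phi_+,\Phi_-$ are coprime. By (11) and unique factorization, $T_s=\Psi\Phi_s$ for one vector of polynomials $\Psi$.

Let $B_1$ be the set of variables occurring in $\Phi_+$ or $\Phi_-$, and put $B_0=B\setminus B_1$. Degrees add under multiplication, so $G$ and $\Psi$ involve only $B_0$. Evaluating at $t\in\{-1,1\}^B$ yields two facts.

1. The law of $(X_B,X_j)$ is a function of $X_{B_0}$ times a function of $(X_{B_1},X_j)$. Hence $X_{B_0}$ is independent of $(X_{B_1},X_j)$.
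2. On the support, $\mathbb E[Y\mid X_B,X_j]=\Psi/G$, which is a function of $X_{B_0}$ alone.

Together these give $\mathbb E[Y\mid X_{B'},X_i]=\mathbb E[Y\mid X_{B'}]$ for all $B'\subseteq B_0$ and $i\in B_1$. The same holds for $i\notin B$, because $B$ is closed. So $B_0$ is closed, and minimality forces $B_0=B$.

The two facts now say that $X_j$ is independent of $X_B$ and does not change the conditional mean of $Y$. Since $\mathbb EX_j=0$, this is (1). ∎

### C.2 Proof of Theorem 4

Eventual settledness was shown in Appendix A.1. At an unsettled point, some gate has velocity above $\lambda/2$, so $\dot J_Q\le-\lambda^2/4$. Since $0\le J_Q\le\frac12(\mathbb E\|Y\|^2+\lambda N)$, part (a) follows.

For (b), we claim that for small enough $\lambda$, every settled point satisfies
$$J_{\rm full}(\beta)\le R(B_\star)+\delta.\tag{12}$$
Otherwise, choose violating points with $\lambda_n\to0$ and pass to a convergent subsequence. Lemma 7 gives a closed set $B$ with $R(B)\ge R(B_\star)+\delta$. But Lemma 3 gives $B\supseteq B_\star$, so $R(B)\le R(B_\star)$, a contradiction.

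During Stage 2, $J_{\rm full}$ does not increase, and it bounds the risk from above. ∎

### C.3 Preservation of Open Gates

Let $J_M$ be the objective for the fixed mask $M$. A minimum of an average is at least the average of the minima, so $J_Q\ge\sum_MQ(M)J_M$. Also $J_M\ge R(M)$. Since $J_Q$ does not increase during Stage 1,
$$Q([N])\big(J_{\rm full}(\beta(T))-R([N])\big)\le J_Q(\beta(0))-\sum_MQ(M)R(M).$$
With fixed positive initial gates, $\mathbb E[Y\mid X^M]$ is representable with bounded $\|\theta\|$. So the right side is $O(\lambda)$. Monotonicity in Stage 2 proves the preservation claim of Section 3.4.

## Appendix D. Flow Matching

For the one-hot encoding, (1) says that each $X_j$ with $j\notin B_\star$ is independent of $(A,X_{B_\star})$. It is then independent of $(U,S,X_{B_\star})$, and the proof of Theorem 1 applies unchanged.

For Theorem 4, the minimization over $\theta$ separates over values of $S$. Thus $J_Q$ and $D_j$ are averages over $S$ of their conditional versions. For fixed $\lambda$, the first two derivatives of the conditional objectives are bounded by a multiple of $1+\mathbb E[\|U\|^2\mid S]$. Appendix A.1 and part (a) therefore carry over.

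In Lemma 7, set $\hat r_\alpha=\mathbb E[r(X^M)^\alpha\mid S]$ and take a weak $L^2$ limit of the predictors. Bounds (6) and (7) hold in $L^2(S)$. Measurability with respect to $(X^{M\cap B},S)$ and the orthogonality relations pass to weak limits. We obtain
$$\mathbb E[U\mid X_{B'},X_j,S]=\mathbb E[U\mid X_{B'},S]\qquad(B'\subseteq B,\ j\notin B).$$
Since $U=(A-A_t)/(1-t)$, the same equality holds with $A$ in place of $U$.

For a context with action probabilities $\pi_a$, the posterior mean of $A$ at $A_t=z$ is
$$\frac{(1-t)^2}{t}\,\nabla_z\log\sum_a\pi_a\exp\Big(\frac{t\langle a,z\rangle-t^2\|a\|^2/2}{(1-t)^2}\Big).$$
If two contexts give the same mean for almost every $(z,t)$, then for some $t$ their sums are proportional. Linear independence of exponentials and $\sum_a\pi_a=1$ force the same $\pi$. Hence $B$ is closed for the one-hot target, and Lemma 3 gives $B\supseteq B_\star$.

Finally, approximate $\mathbb E[U\mid X_B,S]$ in $L^2$ by bounded functions. Each is a polynomial in $X_B$ whose coefficients are bounded functions of $S$. This gives conclusion (iii) of Lemma 7, and hence (12). ∎

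## Appendix E. Sample and Query Complexity

### E.1 Upper Bound

Choose $\lambda$ so that (12) holds with $\delta/4$ for the $N$-token task. Work on the face where all filler gates are zero.

On this face, the fitted predictor is a function of the masked task tokens $z\in\{-1,0,1\}^N$. Its value vector is $\Gamma(\Pi\Gamma+\lambda)^{-1}b$. Here $\Gamma$ is the kernel matrix, $\Pi$ is the diagonal matrix of cell frequencies, and $b$ lists the cell moments of $Y$. The inverse exists because $\Pi\Gamma$ has nonnegative eigenvalues.

The predictor, the objective and the task-token drives are therefore continuous in $(\beta,\Pi,b)$, which ranges over a compact set. The drive of a filler $j$ depends in addition on the cell moments of $X_j^M$ and $YX_j^M$. It vanishes when these do, as they do in the population.

There are $O(d)$ bounded moments across the two stages. By Hoeffding's inequality, $K\log d$ demonstrations estimate all of them to any prescribed constant accuracy, with probability at least $1-1/d$. We may thus assume, uniformly on the face and in both stages, that:

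- empirical and population drives differ by at most $\lambda^2/2$;
- the two objectives differ by at most $\delta/4$;
- the risks of the two fitted predictors differ by at most $\delta/4$.

In particular, projected gradient steps keep all filler gates at zero.

Take a step size $\eta\le1/\lambda$ that is also at most the reciprocal of a uniform Lipschitz constant for the gradients on the face. End Stage 1 when every gate with $\beta_j\le\frac12$ has empirical drive at most $\frac32\lambda^2$. Before then, some gate moves by at least $\eta\lambda/4$ in each step, so the objective falls by at least $\eta\lambda^2/32$. Stage 1 therefore ends after a bounded number of steps, at a point that is settled in the population.

The empirical objective does not increase in Stage 2. Combining (12) with two objective errors and one risk error bounds the risk by $R(B_\star)+\delta$. Using the $n\times n$ kernel matrix, each step costs $O(dn^2+n^3)$ operations. This proves (a).

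### E.2 Lower Bound

Reveal the positions of $B_\star$ to the learner, and put $d'=d-|B_\star|$. Define a null law that retains $(Y,X_{B_\star})$ and makes the other $d'$ coordinates independent fair signs.

Expand a query in those coordinates as $\varphi=\sum_I\varphi_I(Y,X_{B_\star})\chi_I$. By Parseval's identity, $\sum_I\mathbb E\varphi_I^2\le1$. If $\pi$ is the random placement of the remaining task tokens, the true and null expectations differ by
$$\Delta=\sum_{\varnothing\ne I\subseteq[N]\setminus B_\star}\mathbb E\big[\varphi_{\pi(I)}\,\mathbb E[\chi_I\mid Y,X_{B_\star}]\big].$$

Because $Y$ is one-hot, (1) makes every singleton term vanish. For $|I|\ge2$, the set $\pi(I)$ is uniform among at least $\binom{d'}2$ sets when $d$ is large. Cauchy–Schwarz gives
$$\mathbb E_\pi\Delta^2\le4^N\Big/\binom{d'}2.\tag{13}$$

Let the oracle return the null expectation whenever that answer is valid, and the true expectation otherwise. Fix the learner's randomness. The queries made under null answers do not depend on $\pi$. By (13) and Markov's inequality, all $T$ null answers are valid except with probability $KT/(\tau^2d^2)$.

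The predictor produced under null answers is also independent of $\pi$. Project its outputs onto the probability simplex, which cannot increase its risk and puts its loss in $[0,1]$. Its null risk is at least $R(B_\star)$. Applying (13) to its loss shows that its true risk is at least $R(B_\star)-\delta$, except with probability $K/(\delta^2d^2)$. Adding the two failure probabilities proves (b). ∎
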